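\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Bmax}{\bar{B}}
\newcommand{\Bu}{\mathcal{B}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\bfx}{\boldsymbol x}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indi}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\opn}[2]{I^{\circ}(#1,#2)}
\newcommand{\cls}[2]{I(#1,#2)}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Near-optimal threshold control of energy storage with nonconvex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A battery that faces nonnegative Markov prices is optimally controlled by two thresholds. This result rests on convexity, which negative prices and fixed operating costs destroy. We extend it to nonconvex costs, for a battery with no self-discharge, bounded savings per unit of energy, and charging limits that do not depend on its level. Let $\Bmax$ be the capacity, and $L$ the length of the longest interval of actions on which a per-slot cost exceeds its convex envelope. If $\Bmax\ge 8L$, a stationary policy that is monotone in the battery level earns at least a fraction $1-6L/(\Bmax-2L)$ of the optimal discounted savings from a half-full battery. From other levels the same holds up to a one-time term of order $L$. The bound is valid for every Markov process and every discount factor, it gives exact optimality for convex costs, and the order $L/\Bmax$ is best possible. For linear prices of either sign plus a fixed cost, the policy has two thresholds. If in addition each charging or discharging limit is zero or one common step, and the capacity and initial level are multiples of that step, four thresholds are exactly optimal.
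\end{abstract}

\section{Introduction}\label{sec:intro}

A user on a dynamic tariff can lower the electricity bill by filling a battery in cheap hours and drawing on it in expensive ones. Van de Ven, Hegde, Massouli\'e and Salonidis~\cite{VHMS13} showed that the best way to do so is simple. Each state of the price and demand process has two thresholds, and the user charges below the first and discharges above the second. Their proof requires the cost of a slot to be a convex function of the change in battery level.

Convexity fails in common situations. At a negative price a lossy battery is paid for the energy that it wastes, and the cost of a slot becomes concave. A fixed cost per operation, proposed in~\cite[Section VI-A]{VHMS13} as a model of battery replacement, makes the cost discontinuous. Minimum power levels and quantity discounts cause similar trouble. An optimal policy may then charge at one level and stay idle at a lower one. This raises the question of how much a user gives up by keeping to thresholds.

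In this paper we answer that question up to a constant factor, for batteries without self-discharge whose limits do not depend on the level. The answer is governed by the capacity $\Bmax$ and by the length $L$ of the longest interval on which a per-slot cost lies above its convex envelope. The length $L$ is at most the sum of the charging and discharging limits of one slot. When $\Bmax\ge8L$ and the savings per unit of energy are bounded, we construct a stationary monotone policy that loses at most a fraction $6L/(\Bmax-2L)$ of the optimal savings, apart from a one-time term that vanishes for a half-full battery. This fraction does not depend on the height of the nonconvexity, on the discount factor, or on the law of prices and demand. For $L=0$ we recover the theorem of~\cite{VHMS13} for such limits. An example shows that every stationary monotone policy can lose a fraction of order $L/\Bmax$. Level-dependent limits, which~\cite{VHMS13} allows, are not covered, and we show that with nonconvex costs they rule out a vanishing loss.

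Threshold policies are known to be optimal in many convex storage models. These include commodity storage~\cite{Secomandi10}, gas storage~\cite{BR16}, storage of renewable energy~\cite{HD15} and, recently, heat storage~\cite{BD26}. Negative prices were studied by Zhou, Scheller-Wolf, Secomandi and Smith~\cite{ZSSS16}. They find the optimal policy for a battery that can be filled or emptied within one slot, and treat slower batteries numerically. Our results concern the slower batteries.

The closest performance guarantee is that of Urgaonkar, Urgaonkar, Neely and Sivasubramaniam~\cite{UUNS11}. They allow fixed costs and nonconvex nonnegative tariffs, and prove an additive gap of order $1/\Bmax$ per slot for i.i.d.\ data. Their policy, unlike ours, needs no statistical information. Extensions of this method to ergodic Markov chains have constants that depend on the chain~\cite{HWR12,QCYR16}. Such dependence is inherent in the benchmark of~\cite{UUNS11}, a battery of unlimited capacity, which can save arbitrarily more than the real one when prices change slowly. We compare with a battery of the true capacity, and bound the loss relative to its savings.

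Nonconvex costs also have a long history in inventory theory. With fixed costs and limited order sizes, the optimal policy has been partially characterized~\cite{SL96,FLL20}. Lu, Song and Yang~\cite{LSY18} derive simple policies from convex approximations, with bounds in terms of the distance to a convex function. Solving a convex relaxation and then rounding is a classical idea~\cite{AE76}. In optimal control, sum-up rounding~\cite{SBD12} follows the relaxed trajectory by remembering the accumulated error. A stationary threshold policy has no such memory, and this is the difficulty that our proof addresses. We describe value functions through their marginal values, as in~\cite{XBK19,Girard26}, and we average over a free parameter in the manner of the shifting technique of~\cite{HM85}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:structure} presents the main theorem. Section~\ref{sec:thresholds} gives the lower bound and an exactly solvable case. Section~\ref{sec:outlook} discusses average savings and level-dependent limits, and Section~\ref{sec:conclusions} concludes. The proofs are in the appendix.

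\section{Model}\label{sec:model}

Let $B(t)\in\Bu=[0,\Bmax]$ be the battery level in slot $t=0,1,\dots$, where $\Bmax>0$. Price, demand and any modulating variables form a Markov chain $X(t)$ on a measurable space $\Omega$. The user does not influence this chain, and we assume nothing about its transition law. We write $\E_{\bfx}$ for expectation given $X(0)=\bfx$.

After observing $X(t)=\bfx$, the user picks the change $\delta=B(t+1)-B(t)$ from a compact set $\Ac_{\bfx}\subseteq[-\Bmax,\Bmax]$ that contains $0$, subject to $B(t+1)\in\Bu$. Compared with leaving the battery idle, this lowers the cost of the slot by $r_{\bfx}(\delta)\in\mathbb{R}$. We assume that $r_{\bfx}$ is upper semicontinuous and that, for some finite $\Lambda\geq 0$,
\begin{equation}\label{eqn:assumption}
r_{\bfx}(0)=0,\qquad r_{\bfx}(\delta)\le\Lambda|\delta|.
\end{equation}
The savings of a policy $\pi$ from $B(0)=b$ are
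\begin{equation*}
V^{\pi}_{\bfx}(b)=\E_{\bfx}\sum_{t=0}^{\infty}\alpha^t\, r_{X(t)}\big(B(t+1)-B(t)\big),
\end{equation*}
with discount factor $0<\alpha<1$. Maximizing savings is the same as minimizing discounted costs. Let $V^*_{\bfx}(b)$ be the supremum over all nonanticipating policies, including randomized and history-dependent ones.

A stationary policy chooses $\delta=\pi_{\bfx}(b)$. We call it {\em monotone} if $\pi_{\bfx}(b)$ is non-increasing in $b$ for every $\bfx$. Such a policy charges below one threshold, discharges above a second and is idle in between.

Let $\hat r_{\bfx}$ be the least concave majorant of $r_{\bfx}$ on the interval $\hat\Ac_{\bfx}$ spanned by $\Ac_{\bfx}$. A {\em contact point} is a $\delta\in\Ac_{\bfx}$ with $r_{\bfx}(\delta)=\hat r_{\bfx}(\delta)$. The function $\hat r_{\bfx}$ is continuous, and the contact points form a closed set that contains both ends of $\hat\Ac_{\bfx}$. The rest of $\hat\Ac_{\bfx}$ consists of disjoint open intervals, the {\em gaps}, and $\hat r_{\bfx}$ is affine on each of them. We define
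\begin{equation*}
L=\sup\{\text{length of a gap of } r_{\bfx} : \bfx\in\Omega\},
\end{equation*}
with $L=0$ if there are no gaps. We take $r_{\bfx}(\delta)$, $\hat r_{\bfx}(\delta)$, the ends of $\hat\Ac_{\bfx}$ and the contact points nearest to $\delta$ on either side to be measurable in $(\bfx,\delta)$. This is automatic for countable $\Omega$, and in the following special case.

The {\em end-user model} is the model of~\cite{VHMS13} with constant limits $\bar A_c,\bar A_d\in(0,\infty]$, a bounded price $p(\bfx)$ of either sign, and a fixed cost $K\ge0$ per operation. The battery cannot charge and discharge in the same slot. Given the demand $d(\bfx)\ge0$ and efficiencies $\eta_c,\eta_d\in(0,1]$, we have $\Ac_{\bfx}=[-a_{\bfx},c]$, where
\begin{equation*}
a_{\bfx}=\min\{\bar A_d,\,d(\bfx)/\eta_d,\,\Bmax\},\quad c=\min\{\eta_c\bar A_c,\,\Bmax\},
\end{equation*}
and
\begin{equation}\label{eqn:enduser}
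r_{\bfx}(\delta)=\left\{
\begin{array}{ll}
-\eta_c^{-1}p(\bfx)\,\delta-K, & \delta>0,\\
-\eta_d\,p(\bfx)\,\delta-K, & \delta<0.
\end{array}\right.
\end{equation}
Here we may take $\Lambda=\sup_{\bfx}|p(\bfx)|/\eta_c$, and $L\le\eta_c\bar A_c+\bar A_d$. If $K=0$ and prices are nonnegative, then $L=0$.

\section{The structure of a near-optimal policy}\label{sec:structure}

We start from the relaxed problem in which $\hat r_{\bfx}$ replaces $r_{\bfx}$. Its Bellman equation is
\begin{equation}\label{eqn:bellman}
\hat V_{\bfx}(b)=\max_{\delta\in\hat\Ac_{\bfx},\ b+\delta\in\Bu}\big\{\hat r_{\bfx}(\delta)+G_{\bfx}(b+\delta)\big\},
\end{equation}
where $G_{\bfx}(\beta)=\alpha\,\E_{\bfx}\hat V_{X(1)}(\beta)$. Let $\hat\pi_{\bfx}(b)$ be the smallest maximizer. The following properties are of the standard kind for convex storage models.

\begin{lemma}\label{lem:relaxed}
Equation~\eqref{eqn:bellman} has a bounded solution $\hat V\ge V^*\ge0$ that is concave and $\Lambda$-Lipschitz in $b$. The action $\hat\pi_{\bfx}(b)$ is non-increasing in $b$.
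\end{lemma}

When $\hat\pi_{\bfx}(b)$ lies in a gap, the real battery cannot earn the relaxed amount with that action. Our main result says that little is lost by moving the action to a suitable end of the gap.

\begin{theorem}\label{thm:main}
Let $\Bmax\ge8L$ and $\varepsilon=6L/(\Bmax-2L)$. There is a stationary monotone policy $\pi$ such that for all $\bfx\in\Omega$ and $b\in\Bu$,
\begin{equation}\label{eqn:main}
V^{\pi}_{\bfx}(b)\ \ge\ (1-\varepsilon)\,V^*_{\bfx}(b)-\varepsilon\Lambda\,\big|b-\tfrac12\Bmax\big|.
\end{equation}
The same holds with $\hat V$ in place of $V^*$. The action $\pi_{\bfx}(b)$ equals $\hat\pi_{\bfx}(b)$ if that is a contact point, and is an end of the gap containing $\hat\pi_{\bfx}(b)$ otherwise.
\end{theorem}

The last term in~\eqref{eqn:main} is at most $4L\Lambda$, whatever the discount factor. For $L=0$ the policy is optimal.

The rounding is directed towards a {\em pivot} $m\in(L,\Bmax-L)$. Suppose that $\hat\pi_{\bfx}(b)$ lies in the gap $(\delta_1,\delta_2)$, and let $\ell^-$ and $\ell^+$ be the lengths of the parts of this gap below and above zero. Set
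\begin{equation}\label{eqn:rounding}
\pi^m_{\bfx}(b)=\left\{
\begin{array}{ll}
\delta_2, & b+\delta_2\le m+\ell^-,\\
\delta_1, & b+\delta_1> m-\ell^+.
\end{array}\right.
\end{equation}
Exactly one case applies, since $\delta_2-\delta_1=\ell^-+\ell^+$. At contact points, set $\pi^m_{\bfx}(b)=\hat\pi_{\bfx}(b)$.

A loss may occur in every slot, so adding up worst-case losses would give a bound that grows with the horizon, even when the savings do not. Instead, we charge each loss to the difference between the marginal values of energy at the current level and at the pivot. Rounding towards the pivot reduces this difference by at least the loss divided by $L$. The difference is replenished only when the marginal value at the pivot drifts, or when a step lands on the wrong side of the pivot. Averaged over all pivots, both effects are of the order of the savings divided by $\Bmax$.

In the end-user model the policy takes an explicit form.

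\begin{corollary}\label{col:thresholds}
In the end-user model with $\Bmax\ge8L$, the policy of Theorem~\ref{thm:main} has two thresholds $\beta^-_{\bfx}\le\beta^+_{\bfx}$ in each state. If $r_{\bfx}$ is concave, in particular if $K=0$ and $p(\bfx)\ge0$, then
\begin{equation}\label{eqn:target}
b+\pi_{\bfx}(b)=\left\{
\begin{array}{ll}
\min\{\beta^-_{\bfx},\,b+c\}, & b<\beta^-_{\bfx},\\
\max\{\beta^+_{\bfx},\,b-a_{\bfx}\}, & b>\beta^+_{\bfx},\\
b, & \text{otherwise}.
\end{array}\right.
\end{equation}
In every other state, $\pi_{\bfx}(b)\in\{-a_{\bfx},0,c\}$ and
\begin{equation}\label{eqn:fullrate}
\pi_{\bfx}(b)=\left\{
\begin{array}{ll}
c, & b<\beta^-_{\bfx},\\
0, & \beta^-_{\bfx}<b<\beta^+_{\bfx},\\
-a_{\bfx}, & b>\beta^+_{\bfx}.
\end{array}\right.
\end{equation}
\end{corollary}

Rule~\eqref{eqn:target} is the rule of~\cite{VHMS13}. Under~\eqref{eqn:fullrate} the battery runs at full power and may pass its threshold. This change is necessary. Consider a single state with $K=0$, $p<0$, $\eta_c\eta_d<1$ and positive demand. Under~\eqref{eqn:target} the level moves in one direction only, so the savings are at most $\Lambda\Bmax$. Alternating between charging and discharging yields savings that tend to infinity as $\alpha\to1$.

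As an illustration, take a battery that needs four hours to fill and four hours to empty. With one-minute slots, $L\le\Bmax/120$ and $\varepsilon<0.051$. With five-minute slots, $\varepsilon<0.28$.

\section{Battery level thresholds}\label{sec:thresholds}

We now ask whether other thresholds could do substantially better. They cannot, even in the end-user model with no fixed cost.

\begin{proposition}\label{pro:lower}
For every integer $\Bmax\ge2$ and every $\alpha\in(0,1)$ there is an end-user model with finite $\Omega$, $K=0$ and $L=2$, and a state $\bfx$, such that for every stationary monotone policy $\pi$ and every $b\in\Bu$,
\begin{equation*}
V^{\pi}_{\bfx}(b)\le\Big(1-\frac{L}{16\Bmax+13L}\Big)V^*_{\bfx}(b),\qquad V^*_{\bfx}(b)>0.
\end{equation*}
\end{proposition}

Together with Theorem~\ref{thm:main}, this shows that the worst-case relative loss of the best stationary monotone policy, started from a half-full battery, is of exact order $L/\Bmax$. The market in the proof is periodic, and the loss recurs in every period.

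The loss in that market comes from parity. The best action depends on whether the free space is an even or an odd number of charging steps. For batteries with a single step size, parity is the only obstacle.

\begin{proposition}\label{pro:parity}
In the end-user model, with any $K\ge0$ and prices of either sign, suppose that $a_{\bfx}\in\{0,c\}$ for all $\bfx$ and that $\Bmax$ is a multiple of $c$. Then there is a stationary policy that is optimal from all levels $kc$ with $k$ an integer, uses only the actions $-c$, $0$ and $c$ at those levels, and satisfies
\begin{equation*}
\pi_{\bfx}\big((k+2)c\big)\le\pi_{\bfx}(kc).
\end{equation*}
\end{proposition}

Thus two thresholds for even $k$ and two for odd $k$ give an exactly optimal policy. The model of Proposition~\ref{pro:lower} satisfies these hypotheses, so a single pair is not enough.

\section{Extensions \& Outlook}\label{sec:outlook}

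\subsection{Average savings}

Because $\varepsilon$ does not depend on $\alpha$, the guarantee carries over to long-run averages, with no ergodicity assumption. For a given initial state, let $g^{\pi}$ be the lower limit of the expected savings per slot over the first $T$ slots, as $T\to\infty$.

\begin{corollary}\label{col:average}
Let $\Bmax\geq 8L$, and let $\pi$ be the policy of Theorem~\ref{thm:main} for the discount factor $\alpha$. For every policy $\pi'$,
\begin{equation*}
g^{\pi}\ge(1-\varepsilon)\max\{g^{\pi'},0\}-(1-\alpha)\Lambda\Bmax.
\end{equation*}
\end{corollary}

The last term can be made arbitrarily small by taking $\alpha$ close to one.

\subsection{Level-dependent limits}

Our limits may depend on $\bfx$, but not on $b$. With nonconvex costs this restriction cannot be dropped, even for a limit that is affine in $b$.

\begin{example}\label{exa:level}
Let $\Bmax=20T$ for a positive integer $T$. In slots $0,\dots,T-1$ the battery cannot discharge, and it can charge up to $1+b/\Bmax$ units of free energy at a fixed cost of $3/2$. In slot $T$ it can discharge any amount, saving $1$ per unit, and afterwards it is idle. All amounts of money in slot $t\le T$ are multiplied by $\alpha^{-t}$. The gaps have length at most $2$. Yet consider any policy that, whenever it charges at some level, also charges at all lower levels in that slot. From one of the initial levels $\Bmax/4$ and $3\Bmax/4$, it loses at least a fraction $3/800$ of the optimal savings, however large $\Bmax$ is.
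\end{example}

\subsection{Open questions}

For large $\Bmax/L$, our results place the best constant in front of $L/\Bmax$ between $1/16$ and $6$, and we do not know its value. Theorem~\ref{thm:main} says nothing when $\Bmax<8L$. It also does not cover self-discharge, since the proof uses that an idle battery keeps its level.

\section{Conclusions}\label{sec:conclusions}

For batteries with level-independent limits and no self-discharge, the threshold theorem has a quantitative form that does not need convexity. A stationary monotone policy loses a fraction of order at most $L/\Bmax$ of the optimal savings, up to a one-time term, and this order is attained. With negative prices or fixed operating costs, the user can keep two thresholds per state, provided that the battery runs at full power in the states where the cost is not convex.

\appendix

\subsection{Proof of Lemma~\ref{lem:relaxed}}\label{sec:proof_lemma}

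\begin{IEEEproof}
Fix $\bfx$ and omit it from the notation. Let $G$ be any nonnegative, concave, $\Lambda$-Lipschitz function on $\Bu$, and define $\hat V$ from $G$ by~\eqref{eqn:bellman}. We use the same formula for every real $b$ at which the constraint set is nonempty. The extended function is concave, and $\hat V\ge\hat r(0)+G\ge G$ on $\Bu$.

For $s\in\mathbb{R}$ define
\begin{align*}
y(s)&=\min\operatorname*{arg\,max}_{\beta\in\Bu}\,\{G(\beta)-s\beta\},\\
u(s)&=\min\operatorname*{arg\,max}_{\delta\in\hat\Ac}\,\{\hat r(\delta)+s\delta\},\\
z(s)&=y(s)-u(s).
\end{align*}
Adding optimality inequalities shows that maximizers are ordered. If $s<s'$, every maximizing $\beta$ for $s$ is at least every maximizing $\beta$ for $s'$, and every maximizing $\delta$ for $s$ is at most every maximizing $\delta$ for $s'$. The quantity $\hat V(b)-sb$ is the maximum of the sum of the two objectives over $\beta-\delta=b$. It is therefore maximized at $z(s)$. By concavity, its maximum over $\Bu$ is attained at the projection $\bar z(s)$ of $z(s)$ onto $\Bu$.

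The point $u(s)$ is a contact point, because $\hat r$ is affine on gaps. Let $s>\Lambda$. By~\eqref{eqn:assumption}, $r(\delta)+s\delta<0$ for $\delta<0$, so $u(s)\ge0$. Also $y(s)=0$, and hence $\bar z(s)=0$. Thus the concave function $\hat V(b)-sb$ is non-increasing on $\Bu$. In the same way it is non-decreasing for $s<-\Lambda$. So $\hat V$ is $\Lambda$-Lipschitz on $\Bu$.

Since $\hat r\le\Lambda\Bmax$, the Bellman operator maps the set of bounded, measurable, nonnegative functions that are concave and $\Lambda$-Lipschitz in $b$ into itself. This set is complete in the supremum norm and the operator is an $\alpha$-contraction, so it has a fixed point $\hat V$. Every feasible action satisfies
\begin{equation}\label{eqn:upper}
r_{\bfx}(\delta)+\alpha\E_{\bfx}\hat V_{X(1)}(b+\delta)\le\hat V_{\bfx}(b),
\end{equation}
and iterating gives $V^*\le\hat V$. Staying idle shows that $V^*\ge0$.

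Finally, suppose that $b<b'$ and $\delta=\hat\pi(b)<\delta'=\hat\pi(b')$. Both $b+\delta'$ and $b'+\delta$ lie between $b+\delta$ and $b'+\delta'$, and concavity gives
\begin{equation*}
G(b+\delta')+G(b'+\delta)\ge G(b+\delta)+G(b'+\delta').
\end{equation*}
As $\delta$ is optimal at $b$, it is then also optimal at $b'$. This contradicts the minimality of $\delta'$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_theorem}

If $L=0$, then $\hat\pi$ is feasible and earns $\hat V$. So let $L>0$, and write $M=(L,\Bmax-L)$. We use $y,u,z,\bar z$ from the previous proof, with $G=G_{\bfx}$, and let $\bar u(s)$ be the projection of $u(s)$ onto $[-L,L]$. We write $\cls{v}{w}$ and $\opn{v}{w}$ for the closed and the open interval with ends $v$ and $w$, in either order. The Lebesgue measure of a set is denoted by $|\cdot|$.

For a concave $\Lambda$-Lipschitz function $F$ on $\Bu$ and $v<w$, let
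\begin{equation*}
\kappa_F(v,w)=\kappa_F(w,v)=F'_+(v)-F'_-(w),
\end{equation*}
and let $\kappa_F(v,v)=0$. If $F'_-(w)<s<F'_+(v)$, then all maximizers of $F(b)-sb$ lie in $(v,w)$. If some maximizer lies there, then $F'_-(w)\le s\le F'_+(v)$. Writing $\kappa_{\bfx}$ for $\kappa_{\hat V_{\bfx}}$, we thus have
\begin{equation}\label{eqn:kappa}
\begin{aligned}
\kappa_{G_{\bfx}}(v,w)&=|\{s: y(s)\in\opn{v}{w}\}|,\\
\kappa_{\bfx}(v,w)&=|\{s: z(s)\in\opn{v}{w}\}|.
\end{aligned}
\end{equation}
Both sets lie in $S=[-\Lambda,\Lambda]$. By dominated convergence,
\begin{equation}\label{eqn:linear}
\kappa_{G_{\bfx}}(v,w)=\alpha\,\E_{\bfx}\kappa_{X(1)}(v,w).
\end{equation}
Define the {\em toll} at the pivot $m$ by
\begin{align*}
\tau_{\bfx}(m)={}&|\{s\in S: m\in\cls{y(s)}{z(s)}\}|\\
&+2\,|\{s\in S: m\in\cls{y(s)}{y(s)+\bar u(s)}\}|.
\end{align*}
The toll does not depend on the battery level. The first of two lemmas shows that it pays for one rounding step.

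\begin{lemma}\label{lem:step}
Let $m\in M$, $\delta=\pi^m_{\bfx}(b)$ and $\beta=b+\delta$. Then $\beta\in\Bu$, and
\begin{multline*}
r_{\bfx}(\delta)+G_{\bfx}(\beta)-L\kappa_{G_{\bfx}}(m,\beta)\\
\ge\hat V_{\bfx}(b)-L\kappa_{\bfx}(m,b)-L\tau_{\bfx}(m).
\end{multline*}
\end{lemma}

\begin{IEEEproof}
Omit $\bfx$, and put $\hat\delta=\hat\pi(b)$ and $\hat\beta=b+\hat\delta$. By~\eqref{eqn:rounding}, either $\beta=\hat\beta$, or $\hat\beta<\beta\le m+L$, or $m-L<\beta<\hat\beta$. In each case $\beta\in\Bu$.

Let $\lambda\in S$ be the right derivative of $\hat V$ at $b$, or the left derivative if $b=\Bmax$. It is a supergradient of the extended function $\hat V$. For all $\delta'\in\hat\Ac$ and $\beta'\in\Bu$ we therefore have
\begin{equation*}
\hat r(\delta')+G(\beta')\le\hat V(\beta'-\delta')\le\hat V(b)+\lambda(\beta'-\delta'-b),
\end{equation*}
with equality at $(\hat\delta,\hat\beta)$. So $\hat\beta$ maximizes $G(\beta')-\lambda\beta'$, and $\hat\delta$ maximizes $\hat r(\delta')+\lambda\delta'$. If $\hat\delta$ lies in the gap $(\delta_1,\delta_2)$, then $\hat r$ has slope $-\lambda$ there, and $\delta_1,\delta_2$ are maximizers too. If $\hat\delta$ is a contact point, put $\delta_1=\delta_2=\hat\delta$. The ordering of maximizers gives
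\begin{equation}\label{eqn:order}
\begin{aligned}
s<\lambda&\ \Rightarrow\ y(s)\ge\hat\beta,\quad u(s)\le\delta_1,\\
s>\lambda&\ \Rightarrow\ y(s)\le\hat\beta,\quad u(s)\ge\delta_2.
\end{aligned}
\end{equation}
Since $r(\delta)=\hat r(\delta)=\hat r(\hat\delta)-\lambda(\beta-\hat\beta)$, the loss of the step is
\begin{equation*}
D:=\hat V(b)-r(\delta)-G(\beta)=G(\hat\beta)-G(\beta)+\lambda(\beta-\hat\beta).
\end{equation*}

Suppose that $\delta\ge\hat\delta$, so that $\delta=\delta_2$. Let
\begin{equation*}
C=\{s<\lambda: y(s)<\beta\}\subseteq S.
\end{equation*}
If $\beta=\hat\beta$, then $D=0$ and $C$ is empty. Otherwise $C$ contains the interval $(G'_-(\beta),\lambda)$, and concavity gives $D\le(\beta-\hat\beta)(\lambda-G'_-(\beta))$. In both cases $D\le L|C|$. It remains to prove that
\begin{equation*}
|C|+\kappa_G(m,\beta)\le\kappa_{\hat V}(m,b)+\tau(m).
\end{equation*}
By~\eqref{eqn:kappa}, this follows on integrating over $s\in S\setminus\{\lambda\}$ the inequality
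\begin{multline}\label{eqn:pointwise}
\indi{s\in C}+\indi{y\in\opn{m}{\beta}}\le\indi{z\in\opn{m}{b}}\\
+\indi{m\in\cls{y}{z}}+2\cdot\indi{m\in\cls{y}{y+\bar u}},
\end{multline}
where $y,z,\bar u$ are evaluated at $s$. Note that $z-b=(y-\beta)+(\delta-u)$. The left side of~\eqref{eqn:pointwise} is nonzero in four cases.

(i) Let $s>\lambda$ and $y\in\opn{m}{\beta}$. The left side is $1$. By~\eqref{eqn:order}, $y\le\beta$ and $u\ge\delta$, so $m<y<\beta$ and $z<b$. Either $m<z<b$ or $z\le m<y$, so the right side is at least $1$.

(ii) Let $s<\lambda$, $s\notin C$ and $y\in\opn{m}{\beta}$. The left side is $1$. Now $\beta<y<m$ and $u\le\delta$, so $z>b$. Either $b<z<m$ or $y<m\le z$.

(iii) Let $s\in C$ and $y\le m$. As $y<\beta$, the left side is $1$. Since $C$ is nonempty, $\hat\delta$ lies in a gap, and $z\ge\hat\beta-\delta_1>b$ by~\eqref{eqn:order}. Either $b<z<m$ or $y\le m\le z$.

(iv) Let $s\in C$ and $y>m$. The left side is $2$. By~\eqref{eqn:rounding},
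\begin{equation*}
0<y-m<\beta-m\le\ell^-.
\end{equation*}
In particular $\ell^->0$, so $\ell^-\le\min\{L,-\delta_1\}\le-\bar u$ by~\eqref{eqn:order}. Hence $y+\bar u<m<y$, and the last term of~\eqref{eqn:pointwise} equals $2$.

The case $\delta<\hat\delta$ is the mirror image. One takes $C=\{s>\lambda:y(s)>\beta\}$, and uses $m-\beta<\ell^+$ in case~(iv).
\end{IEEEproof}

The second lemma bounds the average toll. Let $h_{\bfx}=\hat V_{\bfx}-G_{\bfx}$, which is nonnegative on $\Bu$.

\begin{lemma}\label{lem:toll}
We have $\int_M\tau_{\bfx}(m)\,{\rm d}m\le3\big(h_{\bfx}(0)+h_{\bfx}(\Bmax)\big)$.
\end{lemma}

\begin{IEEEproof}
Omit $\bfx$ and fix $s$. The set $M\cap\cls{y}{z}$ has length at most $|y-\bar z|$, and so does $M\cap\cls{y}{y+\bar u}$. Indeed, if $u<0$, the latter set has length at most $|u|$ and lies in $[y-L,\Bmax-L]$. Its length is thus at most $\min\{|u|,\Bmax-y\}=\bar z-y$. If $u\ge0$, it lies in $[L,y+L]$, and its length is at most $\min\{u,y\}=y-\bar z$.

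Let $m\in(0,\Bmax)$ be a point where $G$ and $\hat V$ are differentiable. Then $y(s)>m$ for $s<G'(m)$, and $y(s)<m$ for $s>G'(m)$. The same holds for $\bar z$ and $\hat V'(m)$. So the set of $s$ with $m\in\cls{y(s)}{\bar z(s)}$ has measure $|h'(m)|$. By Fubini's theorem,
\begin{equation*}
\int_M\tau\,{\rm d}m\le3\int_S|y-\bar z|\,{\rm d}s=3\int_0^{\Bmax}|h'(m)|\,{\rm d}m.
\end{equation*}

Suppose that $h'(m)<0<h'(m')$ at two such points. Then there are $s$ and $s'$ with $z(s)<m<y(s)$ and $y(s')<m'<z(s')$. Thus $u(s')<0<u(s)$, which implies $s'<s$ and
\begin{equation*}
m<y(s)\le y(s')<m'.
\end{equation*}
The Lipschitz function $h$ is therefore first non-increasing and then non-decreasing. As $h\ge0$, its total variation is at most $h(0)+h(\Bmax)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Define
\begin{align*}
Z_{\bfx}(m)&=\E_{\bfx}\sum_{t=0}^{\infty}\alpha^t\tau_{X(t)}(m),\\
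\Phi_{\bfx}(b)&=\inf_{m\in M\cap\mathbb{Q}}\big\{\kappa_{\bfx}(m,b)+Z_{\bfx}(m)\big\},\\
W_{\bfx}(b)&=\hat V_{\bfx}(b)-L\,\Phi_{\bfx}(b).
\end{align*}
These functions are measurable, and they are bounded since $0\le\tau\le6\Lambda$ and $0\le\kappa\le2\Lambda$. We have $Z_{\bfx}=\tau_{\bfx}+\alpha\E_{\bfx}Z_{X(1)}$. For rational $m\in M$ and $\delta=\pi^m_{\bfx}(b)$, Lemma~\ref{lem:step} and~\eqref{eqn:linear} therefore give
\begin{multline}\label{eqn:step}
r_{\bfx}(\delta)+\alpha\E_{\bfx}W_{X(1)}(b+\delta)\\
\ge\hat V_{\bfx}(b)-L\big(\kappa_{\bfx}(m,b)+Z_{\bfx}(m)\big).
\end{multline}

{\em The policy.} Enumerate $M\cap\mathbb{Q}$, and let $m_n(\bfx,b)$ be the first element that comes within $1/n$ of the infimum defining $\Phi_{\bfx}(b)$. Set
\begin{equation*}
\pi_{\bfx}(b)=\limsup_{n\to\infty}\pi_{\bfx}^{m_n(\bfx,b)}(b).
\end{equation*}
This policy is measurable. The sequence takes at most two values, so it equals $\pi_{\bfx}(b)$ infinitely often. Hence $\pi$ is feasible, and~\eqref{eqn:step} yields
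\begin{equation}\label{eqn:sub}
r_{\bfx}(\pi_{\bfx}(b))+\alpha\E_{\bfx}W_{X(1)}(b+\pi_{\bfx}(b))\ge W_{\bfx}(b).
\end{equation}
Since $W$ is bounded, iterating gives $V^{\pi}\ge W$.

{\em Monotonicity.} Fix $\bfx$ and a gap, and consider the levels $b$ for which $\hat\pi_{\bfx}(b)$ lies in that gap. They share the same $\lambda$, namely minus the slope of $\hat r_{\bfx}$ on the gap. By~\eqref{eqn:order}, $z(s)>b$ for $s<\lambda$ and $z(s)<b$ for $s>\lambda$. So by~\eqref{eqn:kappa},
\begin{equation*}
\kappa_{\bfx}(m,b)=|\{s<\lambda:z(s)<m\}|+|\{s>\lambda:z(s)>m\}|,
\end{equation*}
which does not depend on $b$. Hence $m_n(\bfx,b)$ is the same for all these levels, and by~\eqref{eqn:rounding}, $\pi_{\bfx}$ is non-increasing on them.

Now let $b<b'$ be levels whose relaxed actions do not lie in a common gap. By Lemma~\ref{lem:relaxed} there is a contact point $\delta$ with $\hat\pi_{\bfx}(b)\ge\delta\ge\hat\pi_{\bfx}(b')$. Rounding never passes a contact point, so $\pi_{\bfx}(b)\ge\delta\ge\pi_{\bfx}(b')$.

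{\em The bound.} The toll is a sum of integrals of indicators of closed intervals. By the reverse Fatou lemma, $\tau_{\bfx}$ and $Z_{\bfx}$ are upper semicontinuous in $m$. Any $m\in M$ with $m\ne b$ is a limit of rationals $m_j\in M\cap\opn{m}{b}$, and these satisfy $\kappa_{\bfx}(m_j,b)\le\kappa_{\bfx}(m,b)$. Therefore
\begin{equation}\label{eqn:allm}
\Phi_{\bfx}(b)\le\kappa_{\bfx}(m,b)+Z_{\bfx}(m),\qquad m\in M\setminus\{b\}.
\end{equation}

Take $\lambda$ as in the proof of Lemma~\ref{lem:step}, and put
\begin{equation*}
Q=\hat V_{\bfx}(0)+\hat V_{\bfx}(\Bmax),\qquad R=\hat V_{\bfx}(b)+\lambda\big(\tfrac12\Bmax-b\big).
\end{equation*}
Concavity gives $Q\le2R$. For fixed $v\in\Bu$, the series $\E_{\bfx}\sum_t\alpha^th_{X(t)}(v)$ telescopes to $\hat V_{\bfx}(v)$. Lemma~\ref{lem:toll} thus gives $\int_MZ_{\bfx}(m)\,{\rm d}m\le3Q$. Moreover,
\begin{equation*}
\int_M\kappa_{\bfx}(m,b)\,{\rm d}m\le\int_0^{\Bmax}|\hat V'_{\bfx}(m)-\lambda|\,{\rm d}m=2R-Q.
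\end{equation*}
Integrating~\eqref{eqn:allm} over $M$, we obtain
\begin{equation*}
(\Bmax-2L)\,\Phi_{\bfx}(b)\le2R+2Q\le6R.
\end{equation*}
So $L\Phi_{\bfx}(b)\le\varepsilon R$, and
\begin{equation}\label{eqn:W}
W_{\bfx}(b)\ge(1-\varepsilon)\hat V_{\bfx}(b)-\varepsilon\Lambda\big|b-\tfrac12\Bmax\big|.
\end{equation}
The theorem follows, since $V^{\pi}\ge W$, $\hat V\ge V^*$ and $\varepsilon\le1$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{col:thresholds}}

\begin{IEEEproof}
Write $p=p(\bfx)$. If $r_{\bfx}$ is concave, then $K=0$ and $\pi_{\bfx}=\hat\pi_{\bfx}$. Set $\beta^-_{\bfx}=y(p/\eta_c)$. Set $\beta^+_{\bfx}=y(\eta_dp)$ if $a_{\bfx}>0$, and $\beta^+_{\bfx}=\Bmax$ otherwise. For $a_{\bfx}>0$, concavity means that $\eta_dp\le p/\eta_c$, so $\beta^-_{\bfx}\le\beta^+_{\bfx}$.

Up to constants, the objective in~\eqref{eqn:bellman} is $G_{\bfx}(\beta)-p\beta/\eta_c$ for $\beta\ge b$, and $G_{\bfx}(\beta)-\eta_dp\beta$ for $\beta\le b$. On the feasible interval it is thus strictly increasing up to the point of $[\beta^-_{\bfx},\beta^+_{\bfx}]$ nearest to $b$, and non-increasing after it. Its smallest maximizer is~\eqref{eqn:target}.

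Now let $r_{\bfx}$ not be concave. If $K>0$, then inside $(-a_{\bfx},0)$ and $(0,c)$ it lies strictly below the respective chords. If $K=0$, it is convex and not affine, so inside $(-a_{\bfx},c)$ it lies strictly below its chord. In both cases all contact points belong to $\{-a_{\bfx},0,c\}$. A non-increasing function with these values has the form~\eqref{eqn:fullrate}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pro:lower}}

\begin{IEEEproof}
Let $N=\Bmax$, $\eta_c=1/2$, $\eta_d=1$, $\bar A_c=2$ and $\bar A_d=1$. The market repeats a cycle of $2N+5$ slots in five phases:
\begin{enumerate}
\item $N$ slots with price $0$ and demand $1$;
\item $N$ slots with price $-1$ and demand $0$;
\item two slots with price $0$, the first with demand $1$ and the second with demand $0$ or $1$ according to a fair coin;
\item one slot with price $-3/4$ and demand $0$;
\item two slots with price $-1$ and demand $1$.
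\end{enumerate}
The state consists of the position $j=0,\dots,2N+4$ in the cycle and the current demand, and $\bfx$ is the state with $j=0$. We multiply the price at position $j$ by $\alpha^{-j}$. The discounted savings are then a positive weighted sum of the undiscounted savings of the cycles, computed at the listed prices. We have $c=1$, and the discharging limit equals the demand. The only gap is $(-1,1)$, in phase~5, so $L=2$.

Call $\Bmax-b$ the free space, and suppose that phase~5 starts with free space $f$. If its first slot does not discharge, the phase earns at most $2\min\{f,2\}$. If that slot discharges $v>0$, the phase earns at most
\begin{equation*}
-v+2\min\{1,f+v\}\le\min\{1+f,2\}.
\end{equation*}
In both cases it earns at most $1+\frac32f-\frac12\rho(f)$, where $\rho(f)$ is the distance from $f$ to $\{0,2\}$.

Consider one cycle of a deterministic policy, given the past. Let $e_0$ be the free space after phase~2, so that this phase earns at most $2(N-e_0)$. Let $i\in\{1,2\}$ be the total demand in phase~3, and let $e_i$ and $f_i$ be the free space before and after phase~4. Then $e_i=e_0+i-w_i$ with $w_i\ge0$, and $0\le e_i-f_i\le1$. Phase~4 earns $\frac32(e_i-f_i)$. Averaging over $i$, the cycle earns at most
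\begin{equation}\label{eqn:cycle}
2N+\tfrac{13}{4}-\tfrac14\sigma,
\end{equation}
where $\sigma=2e_0+3(w_1+w_2)+\rho(f_1)+\rho(f_2)\geq 0$.

The value $2N+\frac{13}4$ is attained from any initial level. Empty the battery in phase~1, fill it in phase~2, and discharge as much as possible in phase~3. If $i=1$, charge in phase~4, and then discharge and charge in phase~5. If $i=2$, stay idle in phase~4 and charge twice in phase~5. This policy is therefore optimal.

We claim that $\sigma\ge1$ for a stationary monotone policy. Suppose that $\sigma<1$. Then $w_2<1$, so $e_2>e_1$. The state in phase~4 does not depend on $i$, so monotonicity gives $e_2-f_2\ge e_1-f_1$. From $f_1\le1+e_0$ we get $2-f_1\ge1-e_0>\rho(f_1)$, and hence $\rho(f_1)=f_1$. From $f_2\ge e_2-1\ge1-w_2>\rho(f_2)$ we get $\rho(f_2)=|2-f_2|$. Thus
\begin{equation*}
\rho(f_1)+\rho(f_2)\ge2-(f_2-f_1)\ge2-(e_2-e_1)\ge1-w_1,
\end{equation*}
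which contradicts $\sigma<1$.

By~\eqref{eqn:cycle}, a stationary monotone policy earns at most $2N+3$ per cycle in expectation. Its relative loss is at least $1/(8N+13)=L/(16\Bmax+13L)$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pro:parity}}

\begin{IEEEproof}
Rescale so that $c=1$. We show by induction on the horizon that the optimal finite-horizon savings $V$ in each state have two properties: (a) $V$ is convex on each interval $[k,k+1]\subseteq\Bu$ with $k$ an integer; (b) $V(k+2)-V(k)$ is non-increasing in the integer $k$. Both hold for horizon zero, and both are preserved by discounting and expectation. So let $H$ have these properties, and let $V(b)$ be the maximum of $r_{\bfx}(\delta)+H(b+\delta)$ over the feasible actions.

By~\eqref{eqn:enduser}, $r_{\bfx}$ is convex on $[-a_{\bfx},0]$ and on $[0,1]$. Let $b=k+\theta$ with $0\le\theta\le1$, and consider the actions
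\begin{equation*}
-1,\quad-\theta,\quad0,\quad1-\theta,\quad1.
\end{equation*}
Delete the first if $k=0$, the last if $k=\Bmax-1$, and the first two if $a_{\bfx}=0$. For every $\theta$, the remaining actions span the feasible interval, and the objective is convex between consecutive ones. So one of them is optimal. The value of each is convex in $\theta$, which proves~(a). It also follows that at integer levels some action in $\{-1,0,1\}$ is optimal.

For~(b) we need $V(k)+V(k+3)\le V(k+1)+V(k+2)$. Let $i$ and $j$ be optimal integer actions at $k$ and $k+3$. Both are feasible at $k+1$ and at $k+2$. If $(i,j)=(1,-1)$, use $i$ at $k+1$ and $j$ at $k+2$. This gives the same two immediate savings and the same two new levels. Otherwise $i\le j+1$, and we use $i$ at $k+2$ and $j$ at $k+1$. The total value then changes by
\begin{multline*}
\big(H(k+i+2)-H(k+i)\big)\\
-\big(H(k+j+3)-H(k+j+1)\big),
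\end{multline*}
which is nonnegative by~(b) for $H$.

The per-slot savings are bounded, so the finite-horizon values converge to $V^*$. Hence $H=\alpha\E_{\bfx}V^*_{X(1)}$ satisfies (a) and~(b). Let $\pi_{\bfx}(k)$ be the smallest optimal integer action for this $H$. This defines an optimal policy on the integer levels. Suppose that $i=\pi_{\bfx}(k)<j=\pi_{\bfx}(k+2)$. Both actions are then feasible at both levels, and~(b) gives
\begin{equation*}
H(k+2+i)-H(k+i)\ge H(k+2+j)-H(k+j).
\end{equation*}
So $i$ is also optimal at $k+2$, contradicting the choice of $j$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{col:average}}

\begin{IEEEproof}
Since staying idle earns zero, we may assume that $g^{\pi'}\ge0$. Let $B(t)$ and $B'(t)$ be the levels under $\pi$ and $\pi'$. By~\eqref{eqn:sub}, the expected savings of $\pi$ in the first $T$ slots are at least
\begin{equation*}
(1-\alpha)\sum_{t<T}\E_{\bfx}W_{X(t)}(B(t))-O(1).
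\end{equation*}
By~\eqref{eqn:upper}, those of $\pi'$ are at most
\begin{equation*}
(1-\alpha)\sum_{t<T}\E_{\bfx}\hat V_{X(t)}(B'(t))+O(1).
\end{equation*}
The $O(1)$ terms are bounded uniformly in $T$. By~\eqref{eqn:W} and Lemma~\ref{lem:relaxed}, $W_{\bfx}(b)\ge(1-\varepsilon)\hat V_{\bfx}(b')-\Lambda\Bmax$ for all $\bfx$, $b$ and $b'$. Divide by $T$ and let $T\to\infty$.
\end{IEEEproof}

\subsection{Details of Example~\ref{exa:level}}

The savings are at most the initial level, plus the total amount charged, minus $3/2$ for each charging slot. Equality holds if the battery is emptied in slot $T$. In particular the optimal savings are at most $\Bmax$.

From $\Bmax/4$ the level never exceeds $\Bmax/4+2T=0.35\Bmax$. A charging slot then adds at most $1.35$ units, and so loses at least $0.15$ compared with staying idle.

From $3\Bmax/4$ the level stays in $[0.75\Bmax,0.85\Bmax]$ until slot $T$. Charging fully in every slot gains at least $0.25$ per slot, and it gives the highest possible limit in every slot. Each slot without charging therefore loses at least $0.25$ compared with this policy.

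In each of the first $T$ slots, a policy of the stated kind either charges on the lower trajectory or does not charge on the upper one. The two losses add up to at least $0.15T$, so one of them is at least $0.075T=3\Bmax/800$.

\end{document}
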